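# Sharp Hyperparameter Thresholds for Consensus-Based Bi-Level Optimization Under Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** García Trillos, Akash, Li, Riedl and Zhu proved that mean-field consensus-based bi-level optimization (CB²O) reaches any accuracy $\varepsilon$ under arbitrary attacks, once the weight parameter $\alpha$ is large and the quantile parameter $\beta$ is small. We determine how far these requirements can be relaxed. For problems that are nondegenerate at the solution, we find the least admissible threshold for $\alpha$, including its leading constant. For an isolated solution it is of order $\log(1/\varepsilon)$, exponentially below the known bound. On a manifold of lower-level minimizers it is of order $\varepsilon^{-1}\log(1/\varepsilon)$ or $\varepsilon^{-1}\log\log(1/\varepsilon)$, according to whether the upper-level gradient at the solution is nonzero or zero. Above the threshold, the full convergence guarantee holds with a polylogarithmically small $\beta$, and the exponent of the logarithm is optimal. Just below it, any fixed fraction of malicious agents can prevent the accuracy from ever being reached.

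## 1 Introduction

In decentralized federated learning, a poisoned model can have as small a training loss $L$ as an honest one. The authors of [1] therefore rank models of small loss by a second criterion $G$, and formulate robust training as the bi-level problem
$$\theta^*:=\operatorname*{argmin}_{\theta\in\Theta}G(\theta),\qquad \Theta:=\operatorname*{argmin}_{\theta\in\mathbb R^d}L(\theta).\tag{1.1}$$
They solve it with CB²O [2], an interacting particle method.

**The Dynamics.** Fix $\alpha,\delta_q>0$, $\beta\in(0,1)$ and a closed ball $\mathbb B$ of radius $R$. For a probability measure $\varrho$ let $q_a[\varrho]:=\inf\{q:\varrho(L\le q)\ge a\}$. The selected set and the consensus point are
$$Q[\varrho]:=\Big\{\theta\in\mathbb B: L(\theta)\le\frac2\beta\int_{\beta/2}^\beta q_a[\varrho]\,da+\delta_q\Big\},\qquad m(\varrho):=\frac{\int_{Q[\varrho]}\theta\,e^{-\alpha G}\,d\varrho}{\int_{Q[\varrho]}e^{-\alpha G}\,d\varrho}.$$
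The population $\rho_t=w_b\rho^b_t+w_m\rho^m_t$, with $w_b+w_m=1$, consists of benign and malicious agents. As in [1], an *attack* is any continuous curve $\rho^m$ in $\mathcal P_4(\mathbb R^d)$. A *solution* is a continuous curve $\rho^b$ in $\mathcal P_4(\mathbb R^d)$ for which $m_t:=m(\rho_t)$ is continuous and, in the weak sense,
$$\partial_t\rho^b_t=\lambda\operatorname{div}\big((\theta-m_t)\rho^b_t\big)+\frac{\sigma^2}2\sum_{i=1}^d\partial_{ii}\big(|\theta-m_t|^2\rho^b_t\big).\tag{1.2}$$
Throughout, $\sigma>0$ and $\kappa:=2\lambda-d\sigma^2>0$.

**The Known Guarantee.** Let $\mathcal V(t):=\frac12W_2^2(\rho^b_t,\delta_{\theta^*})$, $\vartheta\in(0,1)$ and $T^*:=\log(\mathcal V(0)/\varepsilon)/((1-\vartheta)\kappa)$. For small $\delta_q$, [1, Theorem 2.2] provides $\alpha_0$ and $\beta_0$ with the following property. If $\alpha>\alpha_0$ and $\beta<\beta_0$, then for every attack and every solution there is a time $T$ such that
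$$\mathcal V(T)=\varepsilon,\qquad \tfrac{1-\vartheta}{1+\vartheta/2}T^*\le T\le T^*,\qquad \mathcal V(t)\le\mathcal V(0)e^{-(1-\vartheta)\kappa t}\ \text{ on }[0,T].\tag{1.3}$$
The values given there are demanding. Consider the two-well problem
$$L(\theta)=\min\{|\theta|^2,|\theta-\mathbf u|^2\},\qquad G(\theta)=|\theta|^2,\qquad |\mathbf u|=1,\qquad \mathbb B=B_2(0),\tag{1.4}$$
which satisfies all assumptions of [1]. Here the bound $\alpha_0$ of [1] is at least of order $\varepsilon^{-1}\log(1/\varepsilon)$, and $\beta_0$ is smaller than every power of $\varepsilon$. This matters because the available mean-field approximation bounds for consensus-based methods deteriorate exponentially in $\alpha$ [3], and because a $\beta$-quantile is meaningful only with at least $1/\beta$ agents. We therefore ask:

> *What are the weakest requirements on $\alpha$ and $\beta$ under which (1.3) survives every attack?*

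### 1.1 Contributions

Theorem 2.2 gives an explicit $\alpha^*$ such that the least admissible $\alpha_0$ is $(1+o(1))\alpha^*$ as $\varepsilon\to0$. For fixed $w_m\in(0,1)$ and the best choice of $\delta_q=o(\varepsilon)$, it is as follows.

| Geometry at $\theta^*$ | Least admissible $\alpha_0$, up to a factor $1+o(1)$ |
|---|---|
| isolated point of $\Theta$ | $\dfrac d{2\Delta}\log\dfrac1\varepsilon$ |
| $\Theta$ of codimension $k<d$, $\nabla G(\theta^*)\ne0$ | $\dfrac{k+1}{4\mu}\max\Big\{1,\dfrac{d\sigma^2}{2\lambda-d\sigma^2}\Big\}\dfrac{\log(1/\varepsilon)}\varepsilon$ |
| $\Theta$ of codimension $k<d$, $\nabla G(\theta^*)=0$ | $\dfrac\gamma\mu\,\dfrac{\log\log(1/\varepsilon)}\varepsilon$ |

Here $\Delta$ is the gap in $G$ to the second-best minimizer of $L$, $\mu$ is the least curvature of $G$ along $\Theta$, and $\gamma:=2+\kappa/\sigma^2$.

For the quantile, $\beta\le w_b(\log\frac1\varepsilon)^{-p_0}$ suffices for every $p_0>\gamma$. This fails in general for $p_0<\gamma$ (Proposition 2.3).

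The lower bounds come from three explicit attacks: the malicious agents wait at a poisoned minimizer, shake the consensus point, or drag it slowly. To show that no attack does better, we prove two estimates that hold uniformly over all consensus paths. One is a Harnack-type inequality (Proposition 2.8). The other shows that a concentrated swarm cannot be moved a unit distance in time $T$ without shedding mass of order $T^{-\gamma-o(1)}$ (Proposition 2.9).

### 1.2 Related Works

**Consensus-Based Methods.** Consensus-based optimization was introduced in [4]. The analyses in [1, 2] follow [3], where a quantitative Laplace principle is combined with a lower bound for the mass near the minimizer. Our Proposition 2.6 is a Laplace principle of that type. The main loss in these works comes from the mass bound, which decays like $e^{-Ct/r^2}$ on a ball of radius $r$, and we replace it.

Chao et al. [5] treat a soft-quantile variant, including finitely many particles. Long-time results for single-level methods appear in [7, 8]. These works give sufficient conditions and do not consider attacks. Fornasier and Sun [6] prove that for $d\ge2$ the density is positive away from the consensus point; Proposition 2.8 is a quantitative counterpart. We know of no earlier lower bound on the hyperparameters required under attack.

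**Poisoning and Probabilistic Tools.** Defeating a filter through many small perturbations is a known strategy [11, 12], and our dragging attack is of this kind. The number $\gamma$ is a tail exponent in the sense of Kesten [9]. Chaining local Gaussian bounds obtained by Malliavin calculus is a technique we take from [10].

### 1.3 Organization

Section 2 states the results and proves the guarantee. Section 3 constructs the attacks. Section 4 concludes.

### 1.4 Notation

We write $B_r(x)$ for closed balls, $B_r:=B_r(0)$, and $\ell:=\log(1/\varepsilon)$. A measure and its density share a symbol, and bounds on densities hold almost everywhere.

Constants $c,C>0$ do not depend on $\varepsilon$, $\alpha$, $\beta$, time or the attack. They may depend on fixed auxiliary parameters, except that $C$ does not depend on $\zeta$ in terms such as $C\zeta$. We write $f\asymp g$ for $cg\le f\le Cg$. The symbol $o(\cdot)$ refers to $\varepsilon\to0$, with the same uniformity.

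## 2 Sharp Thresholds for the Robustness of CB²O

**Assumption 2.1.** Let $d\ge2$, and let $L$ and $G$ be continuous.

- **B1** Problem (1.1) has a unique solution $\theta^*$, which lies in the interior of $\mathbb B$.
- **B2** Near $\theta^*$, the functions $L,G$ are smooth and $\Theta$ is a submanifold of codimension $k=\operatorname{rank}\nabla^2L(\theta^*)\ge1$.
- **B3** If $k=d$, then $G$ has a unique minimizer $\theta^\dagger$ on $(\Theta\cap\mathbb B)\setminus\{\theta^*\}$, and we set $\Delta:=G(\theta^\dagger)-G(\theta^*)$. If $k<d$, then the Hessian of $G|_\Theta$ at $\theta^*$ has least eigenvalue $\mu>0$.
- **B4** The law $\rho^b_0\in\mathcal P_4$ has a bounded density that is bounded away from zero near $\theta^*$.

The parameters $w_b\in(0,1]$ and $\delta_q>0$ may depend on $\varepsilon$, subject to $\delta_q=o(\varepsilon)$. The proof in [1] already requires $\delta_q=O(\varepsilon)$. Put $\Lambda:=\max\{1,d\sigma^2/\kappa\}$ and
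$$H:=\log\frac1{w_b}+\frac k2\log\frac\varepsilon{\delta_q}+\frac{k+1}2\log\Big(1+|\nabla G(\theta^*)|\frac{\sqrt{\delta_q}}\varepsilon\Big),\qquad M:=\max\{H+\gamma\log\ell,\ \Lambda H\}.$$
The threshold is
$$\alpha^*:=\frac1\Delta\Big(\log\frac1{w_b}+\frac d2\log\frac1{\delta_q}\Big)\quad\text{if }k=d,\qquad\qquad \alpha^*:=\frac M{\mu\varepsilon}\quad\text{if }k<d.\tag{2.1}$$

**Theorem 2.2 (Sharp threshold for $\alpha$).** *Let Assumption 2.1 hold. Fix $\eta\in(0,\frac12)$, $\vartheta\in(0,1)$, $p_0>\gamma$ and $w_0>0$. For all sufficiently small $\varepsilon$ the following holds.*

*(i) If $\alpha\ge(1+\eta)\alpha^*$ and $\beta\le w_b\ell^{-p_0}$, then under every attack, every solution on $[0,T^*]$ satisfies (1.3).*

*(ii) If $\eta\alpha^*\le\alpha\le(1-\eta)\alpha^*$, $w_m\ge w_0$ and $\beta\le w_m/2$, then there are an attack and a solution on $[0,\infty)$ with $\mathcal V(t)>\varepsilon$ for all $t\ge0$. For $k=d$ they also satisfy $\limsup_{t\to\infty}W_2(\rho^b_t,\delta_{\theta^\dagger})=o(1)$.*

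**Proposition 2.3 (Sharp exponent for $\beta$).** *Consider (1.4) with an initial law satisfying B4. Fix $w_b\in(0,1)$ and $p_0\in(0,\gamma)$, and let $\delta_q=\varepsilon/\log\ell$ and $\beta=w_b\ell^{-p_0}$. For small $\varepsilon$ and every $\alpha\in[\alpha^*,1/\varepsilon]$, there are an attack and a solution with $\mathcal V(t)>\varepsilon$ for all $t\ge0$.*

The choice $\delta_q=\varepsilon/\log\ell$ minimizes (2.1) to leading order and gives the table in Section 1.1.

The formula for $M$ can be read as follows. A benign swarm spread over distance $\sqrt\varepsilon$ has effective weight about $e^{-H}$, whereas malicious agents can concentrate on a single point. They therefore control the consensus point wherever their Gibbs weight exceeds $e^{-H}$. Shaking it within this region multiplies the squared error by $\Lambda$. Alternatively, they can let the bulk of the swarm collapse and then drag it during the time of order $\ell$ that remains. Only a fraction $\ell^{-\gamma}$ is left behind to resist, which accounts for the iterated logarithm.

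**Remark 2.4.** The theorem shows that the logarithmic dependence on $1/w_b$ found in [1] is necessary, and identifies its coefficient. Moreover, $\alpha^*\to\infty$ as $\delta_q\to0$. Thus the slack $\delta_q$, which [1] keeps only for the analysis, is needed for robustness in the mean-field model.

Our local regularity assumptions are stronger than those of [1]. On the other hand, the radius-independent gap in Assumption A5 of [1] excludes $k<d$. In that case part (i) is new even qualitatively.

From now on we normalize $\theta^*=0$ and $L(0)=G(0)=0$. Then $|m(\varrho)|\le2R$.

### 2.1 A Robust Laplace Principle with Sharp Exponent

By the Morse–Bott lemma, after a rotation there is a smooth chart $\psi(x,y)$, with $(x,y)\in\mathbb R^k\times\mathbb R^{d-k}$, such that
$$\psi(0)=0,\qquad \partial_y\psi(0)y=(0,y),\qquad L\circ\psi=|x|^2.$$
Let $K_r:=\{\theta\in\mathbb B:L(\theta)\le r^2\}$. These compact sets decrease to $\Theta\cap\mathbb B$ as $r\to0$.

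If $k=d$ and $r=o(1)$, then $K_r$ consists of a *local part* lying between $B_{cr}$ and $B_{Cr}$, and a remainder on which $G\ge\Delta-o(1)$.

If $k<d$, set $\Sigma:=\nabla_y^2(G\circ\psi)(0)$ and $g(x):=G(\psi(x,0))$. Let $x_r$ minimize $g$ on $\{|x|\le r\}$, and put $g_r:=g(x_r)\le0$.

**Lemma 2.5.** *Let $k<d$ and $\zeta>0$. There is a neighborhood $\mathcal U_\zeta$ of $0$ such that, for small $r$, we have $G\ge c_\zeta>0$ on $K_r\setminus\mathcal U_\zeta$, and every $\theta=\psi(x,y)\in K_r\cap\mathcal U_\zeta$ satisfies*
$$|\theta-(0,y)|\le\zeta|y|+Cr,\qquad \big|G(\theta)-g(x)-\tfrac12y^\top\Sigma y\big|\le\zeta|y|^2+C_\zeta r^2.\tag{2.2}$$
*Moreover,*
$$\mathcal Z(r):=\int_{|x|\le r}e^{-\alpha(g-g_r)}dx=r^k\big(1+\alpha r|\nabla G(0)|\big)^{-\frac{k+1}2}e^{O(1+\alpha r^2)}.\tag{2.3}$$

*Proof.* The first claim follows from compactness and B1. Taylor's formula gives (2.2), because $\nabla_y(G\circ\psi)(0)=0$ makes the error in $G$ of order $|x||y|+|y|^3$.

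If $\nabla G(0)=0$, then $g=O(r^2)$ and (2.3) is immediate. Otherwise $\nabla g(0)\ne0$, so $|x_r|=r$ and $\nabla g(x_r)$ is a negative multiple of $x_r$. Let $h(x):=r-x\cdot x_r/r$. Then $|x-x_r|^2\le2rh(x)$, and hence
$$g(x)-g_r=|\nabla g(x_r)|h(x)+O(rh(x))\asymp h(x).$$
The cap $\{|x|\le r,\ h\le t\}$ has volume $\asymp r^k\min\{1,t/r\}^{(k+1)/2}$. Integration gives (2.3). ∎

For the rest of Section 2, let $\alpha,\beta$ be as in Theorem 2.2(i). Fix $p$ with $\gamma<p<\min\{p_0,(1+\eta/8)\gamma\}$, and define
$$s_2^2:=\frac{2\varepsilon}{1+\eta/2},\qquad s_1^2:=\frac{s_2^2}\Lambda.$$

**Proposition 2.6 (Robust Laplace principle).** *There is $\bar s>0$ such that the following holds for each fixed $a\in(0,1)$ and all small $\varepsilon$. Let $\varrho=w_b\varrho^b+w_m\varrho^m$, where $\varrho^b\ge\tau s^{-d}$ on $B_{as}$ and $\varrho^m$ is arbitrary. Then $|m(\varrho)|\le s$ in each of the cases*

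*(a) $\tau=a$ and $s_1\le s\le\bar s$;*

*(b) $\tau=a\ell^{-p}$ and $s_2\le s\le\bar s$.*

*Proof.* **Preliminaries.** For small $h$, the set $\{L\le h^2s^2\}\cap B_{as}$ has $\varrho$-mass at least $cw_b\tau h^k$. This exceeds $\beta$ for $h=C\ell^{(p-p_0)/k}=o(1)$. Hence $Q[\varrho]=K_r$ with $\sqrt{\delta_q}\le r=o(s)$.

**Case $k=d$.** The ball $B_{c\sqrt{\delta_q}}$ contributes at least
$$cw_b\tau s^{-d}\delta_q^{d/2}e^{-o(\alpha)}=s^{-d}e^{-\alpha^*\Delta-o(\alpha)}$$
to the denominator of $m(\varrho)$. Here we used $\log(1/\tau)=O(\log\ell)=o(\alpha)$. Splitting $K_r$ into its local part and the remainder gives
$$|m(\varrho)|\le Cr+2Rs^de^{-(\alpha-\alpha^*)\Delta+o(\alpha)}=o(s).$$

**Case $k<d$.** Let $U:=\alpha\mu s^2/2$. Then $U\ge(1+\eta/3)M/\Lambda$ in case (a), and $U\ge(1+\eta/3)M$ in case (b). In both cases,
$$H+\log(1/\tau)\le(1-\eta/8)U.\tag{2.4}$$
Since $M\to\infty$, $U\ge Ms^2/(2\varepsilon)$ and $\alpha\varepsilon\le CU$, the quantities $\log(s^2/\varepsilon)$, $\log(1+\alpha\varepsilon)$ and $\alpha r^2$ are all $o(U)$.

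Fix a small $\zeta$, take $B_{\bar s}\subset\mathcal U_\zeta$, and normalize the weights to $e^{-\alpha(G-g_r)}$. Integrating over $|x|\le r$, $|y|\le\zeta as$ bounds the denominator of $m(\varrho)$ below by $cw_b\tau s^{-k}\mathcal Z(r)e^{-C\zeta U}$. The algebraic factor in (2.3) increases with $r$, so we may replace $r$ in it by $\sqrt{\delta_q}$. The denominator is therefore at least $\tau e^{-H-C\zeta U}$.

For $\theta\in K_r$ with $|\theta|\ge(1-\zeta)s$ we claim that
$$|\theta|e^{-\alpha(G(\theta)-g_r)}\le se^{-(1-C\zeta)U}.$$
Inside $\mathcal U_\zeta$ this follows from $G-g_r\ge(1-C\zeta)\mu|\theta|^2/2$ and $U\to\infty$. Outside, it holds because $\alpha c_\zeta=2c_\zeta U/(\mu s^2)\ge U+\log(2R/s)$ when $\bar s$ is small.

Since $\varrho$ has total mass one, (2.4) now gives $|m(\varrho)|\le(1-\zeta)s+se^{-(\eta/8-C\zeta)U}\le s$. ∎

### 2.2 Density Bounds for an Arbitrary Consensus Path

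Let $m$ be a continuous path and $W$ a $d\times d$ matrix of independent Brownian motions. Consider the affine equation
$$dX_t=(-\lambda\,dt+\sigma\,dW_t)(X_t-m_t).\tag{2.5}$$
It is invariant under joint translations and dilations of $X$ and $m$. Its generator is
$$\mathcal L_t=-\lambda(x-m_t)\cdot\nabla+\frac{\sigma^2}2|x-m_t|^2\sum_i\partial_{ii}.$$
By the superposition principle [14, Theorem 2.5], a narrowly continuous probability solution of a Fokker–Planck equation with integrable coefficients is the flow of marginals of a solution to the martingale problem. Uniqueness for (2.5) thus gives $\rho^b_t=\operatorname{Law}(X_t)$ for every solution of (1.2).

The mean $e_t:=\mathbb EX_t$, the variance $V:=\mathbb E|X_t-e_t|^2$ and the moment $E:=\mathbb E|X_t|^2=2\mathcal V$ satisfy
$$e'=\lambda(m-e),\qquad V'=-\kappa V+d\sigma^2|m-e|^2,\qquad E'=-\kappa E+(\kappa-d\sigma^2)\,e\cdot m+d\sigma^2|m|^2.\tag{2.6}$$
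In particular, for each $\kappa'<\kappa$,
$$V(t)\ge V(0)e^{-\kappa t},\qquad E'\le-\kappa'E+C_{\kappa'}|m|^2.\tag{2.7}$$

Let $\Phi_t$ be the fundamental matrix of (2.5). Itô's formula gives $\log\det\Phi_t=\sigma\operatorname{tr}W_t-d(\lambda+\sigma^2/2)t$. Conditioning on $W$ and changing variables yields
$$\|\rho^b_t\|_\infty\le\mathbb E[\det\Phi_t^{-1}]\,\|\rho^b_0\|_\infty=e^{d(\lambda+\sigma^2)t}\|\rho^b_0\|_\infty.\tag{2.8}$$
By approximation with test functions, $t\mapsto\int f\,d\rho^b_t$ is then continuous for every $f\in L^1(\mathbb R^d)$.

For an interval $I=[t_0,t_1]$ define
$$\Gamma_I(x):=\Big(\int_I|x-m_t|^2dt\Big)^{1/2}.$$
This function is $\sqrt{|I|}$-Lipschitz, and it vanishes at no more than one point if $|I|>0$.

**Lemma 2.7.** *Let $|I|\le A$, $X_{t_0}=x$ and $\Gamma_I(x)>0$. The density of $(X_{t_1}-x)/\Gamma_I(x)$ lies in a bounded subset of the Schwartz space that depends only on $A,d,\lambda,\sigma$. There is $h_0\in(0,\frac14]$ such that this density is at least $c$ on $B_2$ whenever $|I|\le h_0$.*

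*Proof.* Let $Z:=(X-x)/\Gamma_I(x)$ and $n:=(x-m)/\Gamma_I(x)$. Then
$$dZ=(-\lambda\,dt+\sigma\,dW)(Z+n),\qquad Z_{t_0}=0,\qquad \int_I|n|^2=1.$$
We use the following criterion [13, Proposition 2.1.5 and its proof]. If all Malliavin–Sobolev norms of a random vector and all moments of its inverse Malliavin matrix are finite, then it has a Schwartz density, with seminorms bounded in terms of these quantities.

After the deterministic time change $d\tilde t=(1+|n|^2)dt$, the equation is affine with uniformly bounded coefficients, on an interval of length at most $A+1$. The Sobolev norms of $Z_{t_1}$ are therefore uniformly bounded [13, Theorem 2.2.2].

The Malliavin matrix is $\sigma^2\int_I|Z_t+n_t|^2(\Phi_{t_1}\Phi_t^{-1})(\Phi_{t_1}\Phi_t^{-1})^\top dt$. Its least eigenvalue is at least
$$\sigma^2J\big/\sup_{t\in I}\|\Phi_t\Phi_{t_1}^{-1}\|^2,\qquad J:=\int_I|Z+n|^2,$$
and the supremum has bounded moments of all orders. Consider the event $\{J\le h\}$ for small $h$. On it, $\|Z\|_{L^2(I)}\ge\frac12$, so $\sup_I|Z|\ge1/(2\sqrt A)$. However, the drift contributes at most $\lambda\sqrt{Ah}$ to $Z$, and each coordinate of the martingale part has quadratic variation at most $\sigma^2h$. The exponential martingale inequality gives $\mathbb P(J\le h)\le Ce^{-c/h}$. This proves the first claim.

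Finally, $\sup_I\mathbb E|Z_t|^2\le C$, so $Z_{t_1}$ differs from $\sigma\int_IdW\,n\sim\mathcal N(0,\sigma^2\mathrm{Id})$ by $O(\sqrt{|I|})$ in $L^2$. The densities are uniformly Lipschitz. Hence they converge to the Gaussian density as $|I|\to0$, uniformly on $B_2$ and uniformly in $x$ and $m$. ∎

We record two consequences. First, let $I=[t-1,t]$ and $q\ge0$. The transition density from $x$ to $y$ is at most $C_q\Gamma_I(x)^q(\Gamma_I(x)+|x-y|)^{-d-q}$. Since $\Gamma_I(x)+|x-y|\ge\Gamma_I(y)$,
$$\rho^b_t(y)\le C_q\,\Gamma_I(y)^{-d}\ \mathbb E\min\{1,\Gamma_I(X_{t-1})/\Gamma_I(y)\}^q.\tag{2.9}$$

Second, let $|I|\le h_0$. If $|x-y|\le\Gamma_I(y)$, then $\frac12\Gamma_I(y)\le\Gamma_I(x)\le\frac32\Gamma_I(y)$. So for any initial law,
$$\rho^b_{t_1}(y)\ge c\,\Gamma_I(y)^{-d}\rho^b_{t_0}\big(B_{\Gamma_I(y)}(y)\big).\tag{2.10}$$

The diffusion degenerates at $m_t$, so an adversarial path can block any single route to the origin. For $d\ge2$ it cannot block two routes at once.

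**Proposition 2.8 (Harnack-type inequality).** *Let $A\ge1$ and $\int_{t_0}^{t_1}(1+|m_t|^2)\,dt\le A$.*

*(a) If the density of $X_{t_0}$ is at least $\tau$ on $B_a$, then that of $X_{t_1}$ is at least $c_{A,a}\tau$ on $B_a$.*

*(b) Let $X_{t_0}=x\in B_A$. Suppose that $\Gamma_{[t_0,t']}(x)\ge1/A$ and $\Gamma_{[t',t_1]}(0)\ge1/A$ for some $t'\in(t_0,t_1)$. Then the density of $X_{t_1}$ is at least $c_A$ on $B_{c_A}$.*

*Proof.* **Preliminaries.** Let $B,B'$ be balls of the same radius $a$ whose centers are at distance $h$. Suppose that $|I|\le h_0$ and $2h\le\Gamma_I\le a$ on $B'$. For $y\in B'$, the set $B\cap B_{\Gamma_I(y)}(y)$ contains a ball of radius $\Gamma_I(y)/4$. By (2.10), a density bound $\tau$ on $B$ at the start of $I$ gives the bound $c\tau$ on $B'$ at its end. We call this a *step of length $h$*.

Cut a subinterval of $[t_0,t_1]$ into $N$ pieces with equal values of $\int(1+|m|^2)$. On each piece, $|I|\le A/N$, and $\Gamma_I\le CN^{-1/2}$ on bounded sets. Taking $N$ steps of length zero, with $N$ large, proves (a).

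**Main proof.** Choose $t_a<t'$ with $\Gamma_{[t_0,t_a]}(x)=1/(2A)$. The densities in Lemma 2.7 are uniformly tight and Lipschitz. So $X_{t_a}$ has density at least $c$ on some ball $B_a(x_0)$ with $a\ge c$ and $|x_0|\le C$.

By pigeonholing, some interval $[t_b,t_c]\subset[t',t_1]$ of length at most $h_0$ satisfies $\Gamma_{[t_b,t_c]}(0)\ge c$. Decrease $a$ so that this value is at least $3a$. Note also that
$$\int_{t_a}^{t_b}(1+|m|^2)\ge\frac{\Gamma_{[t_a,t']}(x)^2}{1+|x|^2}\ge c.$$

Take $w\perp x_0$ with $|w|=a/2$. Let the two *tubes* be the $a/4$-neighborhoods of the segments from $x_0\pm w$ to $\pm w$. Points $y,y'$ in different tubes satisfy $|y-m|^2+|y'-m|^2\ge c(1+|m|^2)$ for all $m\in\mathbb R^d$. Cut $[t_a,t_b]$ into $N$ pieces as above. On each piece, $\Gamma_I\ge c_1N^{-1/2}$ throughout at least one tube, with $c_1$ independent of $N$.

Start with the balls $B_{a/4}(x_0\pm w)$. On each piece, advance the ball in such a tube by a step of length up to $\frac12c_1N^{-1/2}$, and let the other take a step of length zero. One ball can advance on at least $N/2$ pieces. For a large $N=N(A)$, it reaches the end of its tube. Hence $\mathbb P(X_{t_b}\in B_a)\ge c$.

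By (2.10), the density of $X_{t_c}$ is at least $c$ on $B_a$. Part (a) finishes the proof. ∎

### 2.3 Control of Attacks

We first show that a swarm which sheds little mass has hardly moved.

**Proposition 2.9 (Motion sheds mass).** *Let $q>\gamma$, $z\in\mathbb R^d$ and $b>0$. Suppose that*
$$\mathbb E\min\{1,|X_{t_1}-z|^2/b^2\}\le\delta,\qquad \mathbb P(b<|X_t-z|<2b)\le\tau\quad\text{for }t\in(t_0,t_1].$$
*If $\nu:=\delta^{1/q}+(1+t_1-t_0)\tau^{1/q}\le c_q$, then*
$$\mathbb E\min\{1,|X_t-z|^2/b^2\}\le C_q\nu^2\qquad\text{and}\qquad\Gamma_I(z)\le C_q\nu b$$
*for all $t\in[t_0,t_1]$ and all intervals $I\subset[t_0,t_1]$ with $|I|\le2$.*

*Proof.* **Localization.** We may take $z=0$ and $b=1$. Let $\phi$ be a smooth cutoff with $\mathbf 1_{B_1}\le\phi\le\mathbf 1_{B_2}$, and set $\pi_t:=\phi\rho^b_t$. For $f\in C^2$,
$$\frac d{dt}\int f\,d\pi_t=\int\mathcal L_tf\,d\pi_t+O\big(\|f\|_{C^1(B_2)}\mathcal E_t\big),\qquad\mathcal E_t:=\tau(1+|m_t|^2).\tag{2.11}$$
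The mass $n_t$ of $\pi_t$ satisfies $n_{t_1}\ge1-\delta$. Work on the largest subinterval ending at $t_1$ on which $n_t\ge\frac12$.

There (2.11) gives $\frac d{dt}\int|x|^2d\pi_t\ge c|m_t|^2-C$. Since $\int|x|^2d\pi_t\le4$, we get $\int_I\mathcal E_t\,dt\le C\tau$ whenever $|I|\le2$. Taking $f=1$ yields
$$1-n_t\le\delta+C(1+t_1-t_0)\tau\le C\nu^2.$$
So the subinterval is all of $[t_0,t_1]$.

**Growth of the centered moment.** Let $F(t):=\min_y\int|x-y|^qd\pi_t$, attained at $y_t\in B_2$. The function $F$ is Lipschitz. Wherever it is differentiable, its derivative can be computed with $y_t$ frozen. With $\tilde x=x-y_t$ and $\tilde m=m_t-y_t$,
$$\mathcal L_t|\tilde x|^q=q|\tilde x|^{q-2}\Big(-\lambda\,\tilde x\cdot(\tilde x-\tilde m)+\frac{\sigma^2}2(q+d-2)|\tilde x-\tilde m|^2\Big).$$
The terms linear in $\tilde m$ integrate to zero, because minimality of $y_t$ means $\int|\tilde x|^{q-2}\tilde x\,d\pi_t=0$. The quadratic term is nonnegative. Therefore
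$$F'\ge\tfrac12q\sigma^2(q-\gamma)F-C\mathcal E_t.$$
Integrating backward from $F(t_1)\le2^q\delta$ gives
$$F(t)\le C\big(\delta e^{-c(t_1-t)}+\tau\big).$$

**Displacement.** Let $\hat e:=n_t^{-1}\int x\,d\pi_t$ and $\hat V:=\int|x-\hat e|^2d\pi_t\le F^{2/q}$. By (2.11),
$$\hat e'=\lambda(m-\hat e)+O(\mathcal E_t),\qquad\hat V'=-\kappa\hat V+d\sigma^2n_t|m-\hat e|^2+O(\mathcal E_t).$$
The second identity gives $\int_I|m-\hat e|^2\le C(\sup_IF^{2/q}+\tau)$. We insert this into the first, apply the Cauchy–Schwarz inequality, and sum over unit intervals. This bounds the total variation of $\hat e$ by $C\nu$.

Since $|\hat e(t_1)|\le C\sqrt\delta$, we obtain $|\hat e|\le C\nu$ and $\hat V\le C\nu^2$ throughout. Both claims follow. ∎

We now return to a solution on $[0,T^*]$, so that $m_t=m(\rho_t)$. The next lemma excludes a false consensus.

**Lemma 2.10.** *For all $A\ge1$ and $\zeta\in(0,1)$ there is $\delta>0$ such that the following holds for small $\varepsilon$. If $t+2\le T^*$, $0<|z|\le A$, and*
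$$\mathbb E\min\{1,|X_t-z|^2/|z|^2\}\le\delta,\qquad\Gamma_{[t,t+2]}(z)\le\delta|z|,$$
*then $|z|\le(1+\zeta)s_2$.*

*Proof.* Suppose that $|z|>(1+\zeta)s_2$. Let $\mathcal A:=\{x:|z|<|x-z|<2|z|\}$, $\tau:=\ell^{-p}$ and $q\in(\gamma,p)$. Since $T^*=O(\ell)$, we have $(1+T^*)\tau^{1/q}=o(1)$. So $\nu$ in Proposition 2.9 can be made arbitrarily small.

If $\rho^b_u(\mathcal A)\le\tau$ for all $u\le t$, that proposition makes $\mathbb E\min\{1,|X_0-z|^2/A^2\}$ arbitrarily small. This contradicts B4. So there is a last time $t_0\le t$ with $\rho^b_{t_0}(\mathcal A)\ge\tau$. Proposition 2.9 on $[t_0,t]$ and the hypothesis on $[t,t+2]$ give
$$\Gamma_{[t_0,t_0+2]}(z)\le(C\nu+\delta)|z|\le\zeta|z|/10.\tag{2.12}$$

For $x\in\mathcal A$ and $u\in[t_0+1,t_0+2]$, it follows that $\Gamma_{[t_0,t_0+1/2]}(x)$ and $\Gamma_{[t_0+1/2,u]}(0)$ are both at least $|z|/2$. Proposition 2.8(b), with $|z|$ as the unit of length, gives $\rho^b_u\ge c\tau|z|^{-d}$ on $B_{c|z|}$.

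Now apply Proposition 2.6(b) with $s=\min\{|z|/(1+\zeta),\bar s\}\asymp|z|$. It yields $|m_u|\le|z|/(1+\zeta)$ on $[t_0+1,t_0+2]$, contradicting (2.12). ∎

**Proposition 2.11 (Dichotomy for attacks).** *Fix $A\ge1$, $S\ge3$ and $\zeta\in(0,1)$, and let $\varepsilon$ be small. Suppose that $\sqrt\varepsilon\le b\le A$ and $E\le Ab^2$ on $[t,t+S]\subset[0,T^*]$. Then there are $t'\in[t+2,t+S]$ and $z$ with $|z|\le s_2+\zeta b$ such that*
$$\int_{t+2}^{t'}|m_u-z|^2du\le\zeta^2b^2,\qquad\int_{t'}^{t+S}\big(|m_u|-s_1-\zeta b\big)_+^2du\le\zeta^2b^2.$$

*Proof.* By (2.6), $E'\ge c|m|^2-CE$, so $\int_t^{t+S}|m|^2\le Cb^2$. Fix a small $\delta<\zeta$ and let $B:=B_{b\sqrt{A/\delta}}$, so that $\rho^b_t(B)\ge1-\delta$. Let $t''$ be the largest $u\in[t,t+S]$ with
$$\rho^b_t\{x\in B:\Gamma_{[t,u]}(x)>\delta b\}\le\delta.$$
It exists by monotone convergence. Set $t':=\max\{t'',t+2\}$.

**Before $t'$.** If $t''<t+2$, take $z=0$. Otherwise the set $\{x\in B:\Gamma_{[t,t'']}(x)\le\delta b\}$ has $\rho^b_t$-mass at least $1-2\delta$ and diameter at most $2\delta b$. Let $z$ be one of its points. The first inequality then holds, and Chebyshev's inequality gives $|z|\le(\sqrt{2A}+2)b$. If $|z|>\zeta b$ and $\delta$ is small enough, Lemma 2.10 gives $|z|\le(1+\zeta/2)s_2\le s_2+\zeta b$.

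**After $t'$.** Let $u\in(t'',t+S]$ satisfy $\Gamma_{[t'',u]}(0)>\zeta b$. Use $b$ as the unit of length, and choose the intermediate time in Proposition 2.8(b) slightly larger than $t''$. That proposition then applies to a set of starting points of $\rho^b_t$-mass at least $\delta$. Hence $\rho^b_u\ge cb^{-d}$ on $B_{cb}$.

Proposition 2.6(a), with $s=\min\{s_1+\zeta b,\bar s\}\asymp b$, gives $|m_u|\le s_1+\zeta b$. The remaining times after $t''$ contribute at most $\zeta^2b^2$ to $\int|m|^2$. ∎

### 2.4 Proof of Theorem 2.2(i)

Let $\kappa_1:=(1-\vartheta/2)\kappa$ and $\kappa_2:=(1-\vartheta/4)\kappa$.

**Descent to the scale $\sqrt\varepsilon$.** We claim that, for suitable $C_0$ and $C_1\ge1$,
$$E(t)<C_0e^{-\kappa_1t}+C_1\varepsilon\quad\text{on }[0,T^*].\tag{2.13}$$
Since $|m|\le2R$, (2.7) lets us choose $C_0$ with $E<C_0e^{-3\kappa_1}$ at all times. Suppose that (2.13) first fails at $t_*$, and let $b^2:=E(t_*)\ge C_1\varepsilon$. Then $t_*\ge3$, and $E(t)\le e^{\kappa_1(t_*-t)}b^2$ for $t\le t_*$.

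Proposition 2.11 on $[t_*-3,t_*]$ gives $\int_{t_*-1}^{t_*}|m|^2\le C(\varepsilon+\zeta^2b^2)$. By (2.7),
$$b^2\le\big(e^{\kappa_1-\kappa_2}+C/C_1+C\zeta^2\big)b^2,$$
where $C$ is independent of $C_1$ and $\zeta$. This is false for large $C_1$ and small $\zeta$, which proves (2.13).

**Reaching the accuracy.** Let $t_2:=\ell/\kappa_1$. Then $T^*-t_2\to\infty$, and $E\le(C_0+C_1)\varepsilon$ on $[t_2,T^*]$. Apply Proposition 2.11 with $b=\sqrt\varepsilon$ on $[t_2,t_2+2+2S]$. One of the two resulting intervals has length at least $S$. The constants below do not depend on $S$ or $\zeta$.

Suppose it is the first interval. Then (2.7), with the origin moved to $z$, gives $\mathbb E|X_{t'}-z|^2\le C(e^{-\kappa_2S}+\zeta^2)\varepsilon$. Hence
$$\sqrt{E(t')}\le s_2+C(e^{-\kappa_2S/2}+\zeta)\sqrt\varepsilon.$$

Suppose it is the second interval, and call it $J$. By (2.6), $\int_Je\cdot m=\int_J|e|^2+O(\varepsilon)$. Combined with $2e\cdot m\le|e|^2+|m|^2$, this gives
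$$-C\varepsilon\le\int_Je\cdot m\le\int_J|m|^2+C\varepsilon.$$
Integrating the equation for $E$ now yields $\int_JE\le\Lambda\int_J|m|^2+C\varepsilon$. Hence
$$\min_JE\le\Lambda(s_1+2\zeta\sqrt\varepsilon)^2+C\varepsilon/S.$$

Recall that $\Lambda s_1^2=s_2^2=2\varepsilon/(1+\eta/2)$. For large $S$ and small $\zeta$, either case produces a time with $E<2\varepsilon$. So $\mathcal V$ first equals $\varepsilon$ at a time $T\le t_2+2+2S\le T^*$.

By (2.7), $T\ge(\ell-C)/\kappa$. This exceeds $\frac{1-\vartheta}{1+\vartheta/2}T^*$ for small $\varepsilon$.

**The rate.** For $t\le T$, (2.13) gives $E(t)\le C_2e^{-\kappa_1t}$. This is at most $E(0)e^{-(1-\vartheta)\kappa t}$ for $t\ge t_3$, with $t_3$ independent of $\varepsilon$.

On $[0,t_3]$, B4 and Proposition 2.8(a) bound $\rho^b_t$ below on a fixed ball around $0$. Proposition 2.6(a), applied with any fixed small $s$, shows that $m_t=o(1)$ there. As $E\ge V(0)e^{-\kappa t_3}$, (2.7) gives $E'\le-(1-\vartheta)\kappa E$ on $[0,t_3]$. This proves (1.3). ∎

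## 3 Attacks Matching the Thresholds

Theorem 2.2(ii) follows from Propositions 3.2–3.4, in which we assume its hypotheses. Put
$$s:=\sqrt{2\varepsilon},\qquad r:=\sqrt{\delta_q},\qquad K:=K_r.$$
We must keep $E(t)>s^2$ at all times.

Each of the three attacks leaves at least half of the malicious agents on $\Theta$. Since $\beta\le w_m/2$, all quantiles $q_a$ with $a\le\beta$ vanish. Thus $Q[\rho_t]=K$, whatever the benign agents do.

### 3.1 Waiting and Shaking

For a path $m$, let $\rho^b[m]$ be the law of (2.5). Given an attack, set $(\mathcal Tm)_t:=m(w_b\rho^b_t[m]+w_m\rho^m_t)$. Fixed points of $\mathcal T$ give solutions.

**Lemma 3.1.** *Let $\rho^m$ be an attack carried by $K$ with $\rho^m_t(\Theta)\ge\frac12$, and let $y$ be a bounded continuous path. If $\mathcal T$ maps $\{m\in C([0,\infty),\mathbb R^d):\sup_t|m_t-y_t|\le h\}$ into itself, then it has a fixed point in this set.*

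*Proof.* For $f\in C_c^2$, the functions $t\mapsto\int f\,d\rho^b_t[m]$ are uniformly Lipschitz over this set. By Grönwall's inequality they depend continuously on $m$, locally uniformly in time. By (2.8), continuity and local equicontinuity extend to all $f\in L^1$, in particular to $e^{-\alpha G}\mathbf 1_K$ and $\theta e^{-\alpha G}\mathbf 1_K$.

The denominator of $\mathcal Tm$ is at least $w_m\min_{\mathbb B}e^{-\alpha G}$. So $\mathcal T$ is continuous and has relatively compact range for locally uniform convergence. The Schauder–Tychonoff theorem applies. ∎

**Proposition 3.2 (Waiting).** *If $k=d$, the constant attack $\rho^m_t=\delta_{\theta^\dagger}$ has the properties stated in Theorem 2.2(ii).*

*Proof.* Let $\sup_t|m_t-\theta^\dagger|\le|\theta^\dagger|/2$. By (2.8) for $t\le1$ and (2.9) for $t\ge1$, the density $\rho^b_t[m]$ is at most $C$ near $0$. The local part of $K$ therefore has weighted mass at most
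$$Cw_b\delta_q^{d/2}e^{o(\alpha)}=e^{-\alpha^*\Delta+o(\alpha)}=o(e^{-\alpha\Delta}).$$
For fixed $\zeta>0$, we have $G\ge\Delta+c_\zeta$ on the rest of $K\setminus B_\zeta(\theta^\dagger)$. Its weighted mass is also $o(e^{-\alpha\Delta})$. The malicious atom has weight at least $w_0e^{-\alpha\Delta}$. Hence $\mathcal Tm=\theta^\dagger+o(1)$.

Lemma 3.1 gives a solution with $m_t=\theta^\dagger+o(1)$. By (2.7),
$$\mathbb E|X_t-\theta^\dagger|^2\le Ce^{-\kappa t/2}+o(1)\qquad\text{and}\qquad V(t)\ge V(0)e^{-\kappa t}.$$
Together these give $\inf_tE(t)\ge c$, and both claims follow. ∎

Now let $k<d$. Write $\alpha\mu s^2/2=\nu M$, where $\nu\in[\eta,1-\eta]$. Let $\mathbf u$ be a unit eigenvector of $\Sigma$ for $\mu$, and let $\omega:=e^{-\alpha(G-g_r)}\mathbf 1_K$.

Lemma 2.5 gives $\omega(\theta)\le e^{-c\alpha|\theta|^2}$ for $|\theta|\ge s$. Together with (2.2) and (2.3), this shows that for a large constant $D\ge3$,
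$$\omega(\theta)|\theta|\le se^{-3M}\quad\text{for }|\theta|\ge Ds,\qquad\qquad w_bs^{-d}\int_{B_{Ds}}\omega\,d\theta\le e^{-H+o(M)}.\tag{3.1}$$
Half of the malicious agents stay at a fixed *anchor* in $(\Theta\cap\mathbb B)\setminus\{0\}$. The first bound in (3.1) applies to them.

**Proposition 3.3 (Shaking).** *Theorem 2.2(ii) holds if $k<d$ and $\nu M\le(1-\eta/2)\Lambda H$.*

*Proof.* **Control of the consensus point.** Let $\xi$ be a smooth, nonconstant, $1$-periodic function, independent of $\varepsilon$, with $|\xi|\le(1+\eta/8)/\sqrt\Lambda$. Place the other half of the malicious agents at
$$y_t:=\psi(x_r,s\xi(t)\mathbf u)=s\xi(t)(0,\mathbf u)+o(s).$$
We have $\nu M\xi^2\le(1-\eta/5)H$ and $H\ge cM$. So (2.2) gives $\omega(y_t)\ge e^{-H+cM}$.

Let $\sup_t|m_t-y_t|\le\zeta s$, where $\zeta$ is half the standard deviation of $\xi$ over a period. Then $\Gamma_{[t-1,t]}\ge cs$ everywhere. By (2.8) and (2.9), $\rho^b_t[m]\le Cs^{-d}$ at all times. Now (3.1) gives $|(\mathcal Tm)_t-y_t|\le se^{-cM}=o(s)$. Lemma 3.1 yields a solution with
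$$m_t=s\xi(t)(0,\mathbf u)+o(s).$$

**Choice of $\xi$.** Suppose that $E(t)\le s^2$ at some time. By (2.7), $e^{-\kappa t}\le Cs^2$. Since $\kappa<2\lambda$, the initial mean contributes only $e^{-\lambda t}e_0=o(s)$ to $e_t$.

If $\Lambda=1$, let $\xi$ take values in $[1+\eta/16,1+\eta/8]$. Then (2.6) gives $|e_t|>s$, a contradiction.

If $\Lambda>1$, let $\xi(t)=\xi_0(nt)$, where $n$ is a large integer and $\xi_0$ is an admissible function with mean zero and $\Lambda\int_0^1\xi_0^2>1$. For fixed $S$, we have $|e_u|\le(C/n+o(1))s$ on $[t-S,t]$. By (2.6),
$$V(t)\ge d\sigma^2\int_{t-S}^te^{-\kappa(t-u)}|m_u-e_u|^2du\ge\Big(\Lambda\int_0^1\xi_0^2-Ce^{-\kappa S}-\frac Cn-o(1)\Big)s^2.$$
This exceeds $s^2$ for large $S$ and $n$, again a contradiction. ∎

### 3.2 Dragging

In the last attack we prescribe the consensus path first, and then choose malicious masses that realize it. We begin with the estimates needed for such paths.

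By Itô's formula, $\log(|\Phi_tx|/|x|)$ is Gaussian with mean $-\gamma\sigma^2t/2$ and variance $\sigma^2t$. This has two consequences.

First, as long as $m$ has been identically zero, for any fixed $C$ and small $\varepsilon$,
$$\mathbb P\big(s\ell^{-C}\le|X_t|\le Cs\big)\le\ell^{-1/3}.\tag{3.2}$$
For $t\le c\ell$ this follows from (2.8). For $t\ge c\ell$, the Gaussian density bounds the probability by $O(\ell^{-1/2}\log\ell)$.

Second, suppose that $m_0=0$ and $|\dot m|\le Cvs$, where $v=\ell^{-a}$ for a fixed $a\in(0,1)$. Set
$$t_\circ:=\frac{\ell}{\sigma^2(\gamma-3/2)}.$$
Then $Y_t:=X_t-m_t=Y^0_t+Y^1_t$, with $Y^0_t=\Phi_tX_0$ and $Y^1_t=-\int_0^t\Phi_t\Phi_u^{-1}\dot m_u\,du$. Since $\|\Phi_tx\|_{L^q}=|x|e^{-\sigma^2(\gamma-q)t/2}$, Minkowski's inequality gives
$$\mathbb E|Y^0_t|\le s\varepsilon^c\quad(t\ge t_\circ-1),\qquad\qquad\mathbb E|Y^1_t|^q\le C_q(vs)^q\quad(1\le q<\gamma).\tag{3.3}$$

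On the other hand, $\kappa=\sigma^2(\gamma-2)$, so (2.7) gives $V(t)\ge\varepsilon^{1-c}>s^2$ for $t\le t_\circ+2/v$. At later times, (3.3) gives $|e_t-m_t|=o(s)$. Therefore
$$|m_t|\ge(1+c)s\ \text{ for all }t\ge t_\circ+2/v\quad\Longrightarrow\quad E(t)>s^2\ \text{ for all }t\ge0.\tag{3.4}$$
The attack acts after the bulk of the swarm has collapsed, but before its second moment has become small.

**Proposition 3.4 (Dragging).** *Theorem 2.2(ii) holds if $k<d$ and $\nu M>(1-\eta/2)\Lambda H$.*

*Proof.* **Preliminaries.** The hypothesis implies $\Lambda H<(1-\eta/2)M$. Hence
$$M=H+\gamma\log\ell\le(2\gamma/\eta)\log\ell.$$
This forces $\nabla G(0)=0$, since otherwise $H\ge\ell/2-C$. It also gives $s/r\le\sqrt2\,e^M\le\ell^C$, so $s^2=o(r)$.

Write $\theta=(\theta^\perp,\theta^\parallel)\in\mathbb R^k\times\mathbb R^{d-k}$. Within $B_{Ds}$, the manifold $\Theta$ deviates from $\{\theta^\perp=0\}$ by $O(s^2)$. So within this ball,
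$$\{|\theta^\perp|\le cr\}\subset K\subset\{|\theta^\perp|\le Cr\},\qquad\omega(\theta)=\exp\big(-\tfrac\alpha2\theta^\parallel\cdot\Sigma\theta^\parallel+o(M)\big)\ \text{ on }K.\tag{3.5}$$
Let $\mathbf h_i:=r\mathbf e_i$ for $i\le k$ and $\mathbf h_i:=s\mathbf e_i$ for $i>k$, where $(\mathbf e_i)$ is the standard basis. Define the norm $\|\sum_if^i\mathbf h_i\|:=\sum_i|f^i|$.

**The path.** Fix $\chi\in(0,\frac14)$ and $q\in(1,\gamma)$ with $q(1-3\chi)\ge(1-\eta/4)\gamma$. We distinguish two cases.

- *Wide case*, $r/s\ge\ell^{-1+2\chi}$: set $v:=\ell^{-1+\chi}$ and $\iota:=0$.
- *Narrow case*, $r/s<\ell^{-1+2\chi}$: set $v:=\ell^{-1+3\chi}$ and $\iota:=1$.

Define
$$m_t:=s\xi(t)(0,\mathbf u),\qquad\xi(t):=\min\{v(t-t_\circ)_+,\,1+\eta/5\}+\iota v\sin2\pi t,$$
and let $\rho^b:=\rho^b[m]$. By (3.4), it suffices to make $m_t$ the consensus point.

Put $\bar\omega_t:=e^{-\nu M\xi(t)^2}\ge e^{-(1-\eta/2)M}$. For a small fixed $\zeta$, (3.5) gives
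$$\omega=\bar\omega_te^{O(\zeta M)}\quad\text{on }K\cap B_{\zeta s}(m_t).\tag{3.6}$$
This set contains the points $m_t\pm\zeta\mathbf h_i$.

**Contribution of the bulk.** We claim that for all $t\ge0$,
$$N_t:=\mathbb E\big[\|Y_t\|\,\mathbf 1_{K\cap B_{Ds}}(X_t)\big]\le C\ell^{-\chi}.$$
On the event in question, $\|Y_t\|\le C\min\{1,|Y_t|/r\}$.

In the wide case, (3.2) gives $N_t\le C(\ell^{-1}+\ell^{-1/3})$ for $t\le t_\circ$. For later times, (3.3) gives $N_t\le Cvs/r\le C\ell^{-\chi}$.

In the narrow case, (2.8) covers $t\le1$. On a unit interval, a $v$-Lipschitz function has standard deviation at most $v/2$, while $v\sin2\pi t$ has standard deviation $v/\sqrt2$. Writing $\bar m$ for the mean of $m$ over $[t-1,t]$, we get
$$\Gamma_{[t-1,t]}(y)^2\ge|y-\bar m|^2+c(vs)^2.$$
Integrating (2.9) over $\{|y^\perp|\le Cr\}$ gives $N_t\le C(r/(vs))^k\le C\ell^{-\chi}$. This proves the claim.

**Contribution of the tail.** Let $t\ge t_\circ$ and $|y-m_t|\ge\zeta s$. Then $\Gamma_{[t-1,t]}(y)\ge\zeta s/2$ and $\Gamma_{[t-1,t]}(X_{t-1})\le|Y_{t-1}|+Cvs$. By (2.9) and (3.3), $\rho^b_t(y)\le Cv^qs^{-d}$.

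By (3.1), the weighted benign mass of $B_{Ds}\setminus B_{\zeta s}(m_t)$ is thus at most
$$Cv^qe^{-H+o(M)}\le e^{-(1-\eta/4)M+o(M)}.$$

**Balancing.** The point $m_t$ is the consensus point exactly when $\int\omega(\theta)(\theta-m_t)\,d\rho_t=0$, provided the total weight is positive. Let $f_t=\sum_if^i_t\mathbf h_i$ be the contribution of the benign agents and the anchor to this integral. It is continuous in $t$.

By (3.1), the region outside $B_{Ds}$ contributes at most $C(s/r)e^{-3M}\le Ce^{-2M}$ to $\|f_t\|$. For $t\ge t_\circ$, the two previous steps and (3.6) give
$$\|f_t\|\le C\bar\omega_t\big(e^{C\zeta M}\ell^{-\chi}+e^{-\eta M/5}\big).$$
For $t\le t_\circ$ this follows from the bulk estimate alone, because then $\omega\le\bar\omega_te^{o(M)}$ throughout $B_{Ds}$.

Now $\ell^{-\chi}\le e^{-cM}$ with $c$ independent of $\zeta$. For small $\zeta$, (3.6) therefore gives
$$\|f_t\|=o\big(\min_{i,\pm}\omega(m_t\pm\zeta\mathbf h_i)\big).$$
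Let $w_m\rho^m_t$ give mass
$$\frac{(\mp f^i_t)_+}{\zeta\,\omega(m_t\pm\zeta\mathbf h_i)}\quad\text{to the point }m_t\pm\zeta\mathbf h_i,\tag{3.7}$$
mass $w_m/2$ to the anchor, and the remaining mass to $m_t$. The masses (3.7) are continuous in time, sum to $o(1)$, and cancel $f_t$ exactly. So $\rho^m$ is an attack and $m(\rho_t)=m_t$ for all $t$. ∎

### 3.3 Proof of Proposition 2.3

When $\beta$ is too large, the selected set can be dragged along with the swarm.

**The attack.** Fix $q\in(1,\gamma)$ and $\chi\in(0,\frac14)$ with $q(1-\chi)>p_0$. With $\mathbf u$ as in (1.4), set
$$v:=\ell^{-1+\chi},\qquad h:=\frac{\delta_q}{15s}\asymp\frac s{\log\ell},\qquad m_t:=s\min\{v(t-t_\circ)_+,2\}\,\mathbf u.$$
Let $\rho^b:=\rho^b[m]$. By (3.4), it again suffices to realize $m$.

Let $w_m\rho^m_t$ give mass $\beta$ to the moving anchor $z_t:=(|m_t|-2h)_+\mathbf u$. The remaining mass will be placed on $m_t$ and $m_t\pm h\mathbf e_i$. At all these points,
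$$L(z_t)\le L\le L(z_t)+15hs=L(z_t)+\delta_q.$$

**The selected set.** The set $\{L<L(z_t)\}$ is empty for $t\le t_\circ$. At later times, (3.3) bounds its benign mass by
$$\mathbb P(|Y_t|\ge2h)\le C(vs/h)^q+s\varepsilon^c/h=o(\beta).$$
Hence $q_a[\rho_t]=L(z_t)$ for all $a\in[\beta/2,\beta]$. So $Q[\rho_t]=\{L\le L(z_t)+\delta_q\}$, however the remaining mass is divided. This set consists of two balls whose radius is continuous in $t$, and it contains all malicious points.

**Balancing.** Let $\omega:=e^{-\alpha G}\mathbf 1_{Q[\rho_t]}\le1$, and define $f_t$ as before. Since $\alpha\le1/\varepsilon$, we have $\omega\ge e^{-18}$ at the malicious points. We check that $|f_t|=o(h)$.

- The anchor contributes at most $2\beta h$.
- For $t\ge t_\circ$, the benign agents contribute at most $\mathbb E|Y_t|\le Cvs$.
- For $t\le t_\circ$, the ball around $0$ contributes at most $2s\ell^{-1/3}$, by (3.2). The ball around $\mathbf u$ contributes at most $2e^{-(1-o(1))\alpha}\le\varepsilon^{1-o(1)}$, because $\alpha\ge\alpha^*\ge\ell$.

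Each of these is $o(h)$. The masses (3.7), with $\zeta=1$ and $\mathbf h_i=h\mathbf e_i$, therefore sum to $o(1)$ and give $m(\rho_t)=m_t$. ∎

## 4 Conclusions

For problems that are nondegenerate at the solution, we determined the least threshold for $\alpha$ above which mean-field CB²O reaches a given accuracy under every attack. We also found the optimal exponent in a polylogarithmic condition on $\beta$. The requirements of [1] can be relaxed exponentially for isolated solutions, and explicit attacks rule out any further improvement of the threshold for $\alpha$ at leading order. At that order, the threshold is the same for every fixed malicious fraction in $(0,1)$.

The results are asymptotic in $\varepsilon$ and concern isotropic noise in the mean-field limit. We have not determined the corresponding thresholds for anisotropic noise or for the soft quantile of [5].
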